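\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}
\newcommand{\T}{^{\rm T}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the oracle property of regularized quantile regression under heterogeneous sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A genomic feature may affect some quantiles of a trait and leave others unchanged. The Het-QR method of He et al.\ (2016) detects such patterns with a square-root group penalty. Its theoretical basis is an oracle property in diverging dimension, consisting of a convergence rate, exact removal of the zero coefficients, and asymptotic normality. A short and self-contained proof of all three parts is given under the original conditions. The loss is approximated once, on one ball, and each part follows by substituting a suitable step into the same inequality. The argument also closes two gaps in the original proof.
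\end{abstract}

\end{frontmatter}

\section{Introduction}

The effect of a gene on a quantitative trait need not be the same in the center of the trait's distribution as in its tails. Quantile regression \citep{KB} can reveal such differences. When many genes are examined at several quantile levels, most are expected to matter at no level, and some at only a few. \citet{He} call this heterogeneous sparsity. Their method, Het-QR, combines the check losses of all levels with a nonconvex group penalty of the kind studied by \citet{Huang} and \citet{WangNan}. Their main result is an oracle property, stated as three theorems, for a number of covariates that grows with the sample size.

Proofs of oracle properties in quantile regression rest mainly on two techniques. The first approximates the loss by a quadratic function and compares minimizers. In fixed dimension, convexity makes a pointwise approximation uniform \citep{Pollard,HP}, but in growing dimension uniformity needs its own argument. \citet{He} take this route. Following the scheme of \citet{FL} and \citet{FP}, they analyze the objective function three times: on a sphere, in blocks of active and inactive coordinates, and on the true submodel.

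The second technique verifies subgradient conditions at an estimator fitted to the true submodel, which requires control of a discontinuous score at a random point. \citet{WWL} developed it for SCAD-type penalties, and \citet{SW}, \citet{Dai} and \citet{JHS} obtained oracle results for such penalties at multiple quantile levels. Weighted convex penalties are treated by \citet{FFB} and \citet{Ciu}. These oracle results concern other penalties and assume a minimal signal strength, so they do not contain the theorems for Het-QR. We know of no proof of those theorems besides the original.

In this paper we derive all three theorems from one inequality. It says that, for any step away from the estimator, the saving in penalty is at most the increase in loss, which in turn is at most a quadratic function of the step plus an error $2\Delta$. A step to the true parameter gives the rate. A step that removes one coefficient gives sparsity, after convexity has been used to lengthen the step until $\Delta$ is negligible. A short step in the directions $\pm b$ gives normality of the corresponding contrast. No subgradient condition, expansion on the submodel, or matrix inversion is needed.

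The tools are classical. We bound $\Delta$ with the identity of \citet{Knight}, symmetrization and contraction \citep{LT}, which \citet{BC} also used for penalized quantile regression. We apply contraction after removing the linear part of the loss. What is left vanishes unless the residual is small, a fact used pointwise by \citet{HP}. The contraction step is proved here in full, by the replacement argument found in \citet{MZ}. Lengthening a step is the usual way to bound the slopes of a convex function \citep[Section 10]{Rock}. Two elementary estimates for the penalty are those of \citet{He}, and we derive them again. The only limit theorem we quote is Lindeberg's.

Section 2 describes the model and the estimator, Section 3 states the theorems, and Section 4 compares the two proofs. The complete proof is in the Appendix.

\section{Method}

\subsection{Data and Model}

For each $n$, let $(Y_i,Z_i)$, $i=1,\ldots,n$, be independent copies of a response $Y$ and a covariate vector $Z\in\mathbb{R}^p$, and put $U_i=(1,Z_i\T)\T$. Fix levels $0<\tau_1<\cdots<\tau_M<1$. The model is
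\[
P(Y_i\le U_i\T\theta_m^*\mid Z_i)=\tau_m,\qquad m=1,\ldots,M.
\]
A parameter $\theta\in\mathbb{R}^{M(p+1)}$ consists of blocks $\theta_m=(\gamma_{m0},\gamma_{m1},\ldots,\gamma_{mp})\T$, where $\gamma_{m0}$ is an intercept and the other entries are slopes. A star marks the true value. With $\rho_m(y)=y\{\tau_m-\ind(y<0)\}$, the Het-QR objective function is $L_n=Q_n+P_n$, where
\[
Q_n(\theta)=\sum_{m=1}^M\sum_{i=1}^n\rho_m(Y_i-U_i\T\theta_m),\qquad
P_n(\theta)=n\lambda_n\sum_{j=1}^p\Bigl(\sum_{m=1}^M\omega_{mj}|\gamma_{mj}|\Bigr)^{1/2}.
\]
Here $\lambda_n\ge0$ is a tuning parameter and the weights $\omega_{mj}$ are positive.

\subsection{The Local Minimizer}

Since $L_n$ is not convex, the oracle property is a statement about a suitable local minimizer. Throughout, $\|\cdot\|$ is the Euclidean norm and
\begin{equation}\label{est}
\hat\theta\ \text{ minimizes $L_n$ over the ball }\ \|\theta-\theta^*\|\le (p/n)^{1/2}\log n.
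\end{equation}
A minimizer exists by continuity, and ties may be broken in any measurable way. \citet{He} use the radius $K(p/n)^{1/2}$ with $K$ a large constant. By Theorem 1 below, $\hat\theta$ also minimizes $L_n$ over their ball, with probability arbitrarily close to one when $K$ and $n$ are large. The factor $\log n$ frees the estimator from the choice of $K$ and leaves room to take steps from it.

\section{Theoretical Properties}

Let $I$ and $II$ be the sets of pairs $(m,j)$, $j\ge1$, with $\gamma^*_{mj}\ne0$ and $\gamma^*_{mj}=0$, respectively, and let $s=|I|$. Both $s$ and $p$ depend on $n$. As a subscript, $I$ selects the $M$ intercepts and the slopes in $I$, while $II$ selects the remaining slopes. The weights enter through
\[
d_{nI}=\max_{(m,j)\in I}\omega_{mj},\qquad
d_{nII}=\min_{(m,j)\in II}\omega_{mj}\Big/\Bigl(\max_{m,j}\omega_{mj}\Bigr)^{1/2}.
\]
Let $f(y|z)$ be the conditional density of $Y$, and write $f_{mi}=f(U_i\T\theta_m^*|Z_i)$. Let $\mathbf B_n$ be block diagonal with blocks $\sum_i f_{mi}U_iU_i\T$, $m=1,\ldots,M$, and let $\mathbf B_{nI}$ be its principal submatrix corresponding to $\theta_I$. Let $U_{imI}$ consist of $1$ and the $Z_{ij}$ with $(m,j)\in I$, and let $\mathbf\Sigma_n$ have $(l,m)$ block $\{\min(\tau_l,\tau_m)-\tau_l\tau_m\}E(U_{ilI}U_{imI}\T)$.

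The conditions are those of \citet{He}. All constants are positive and do not depend on $n$.
\renewcommand{\labelenumi}{(L\arabic{enumi})}
\begin{enumerate}
\item For $y$ and $z$ in the supports of $Y$ and $Z$, $c_0\le f(y|z)\le C_0$ and $|\partial f(y|z)/\partial y|\le C_0$.
\item $|Z_{ij}|\le C_1$ for all $i$ and $j$.
\item The eigenvalues of $n^{-1}\sum_iU_iU_i\T$ lie in $[C_2,C_3]$.
\item $s\asymp n^{\alpha_0}$ and $p\asymp n^{\alpha_1}$, where $0<\alpha_0<\alpha_1<1/2$.
\item The eigenvalues of $n^{-1}\mathbf B_n$ lie in $[C_4,C_5]$.
\item The eigenvalues of $\mathbf\Sigma_n$ are at least $C_6$.
\end{enumerate}
In (L1) the support of $Y$ is understood to be an interval, as is implicit in the original Taylor expansion. The original (L1) also bounds the derivative away from zero, which we do not need. It is enough that (L3) and (L5) hold with probability tending to one.

\medskip
{\sc Theorem 1.} {\it Assume (L1)--(L5) and $\lambda_nd_{nI}^{1/2}=o(n^{-3/4}s^{-3/4}p^{3/4})$. Then $\|\hat\theta-\theta^*\|=O_p(n^{-1/2}p^{1/2})$, and $\hat\theta$ is a local minimizer of $L_n$ with probability tending to one.}
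\medskip

Thus the constraint in \eqref{est} is asymptotically inactive. Only the weights of the nonzero slopes are restricted at this stage.

\medskip
{\sc Theorem 2.} {\it Assume the conditions of Theorem 1 and $n^{-1/2}p^{1/2}=o(\lambda_nd_{nII})$. Then $P(\hat\theta_{II}=0)\to1$.}
\medskip

This covers both the covariates that are inactive at every level and the zero slopes of covariates that are active at other levels.

\medskip
{\sc Theorem 3.} {\it Assume (L1)--(L6) with $\alpha_1<1/6$, together with $\lambda_nd_{nI}^{1/2}=O(n^{-1}p^{1/2})$ and $n^{-1/2}p^{1/2}=o(\lambda_nd_{nII})$. Then, for every nonrandom sequence of unit vectors $b\in\mathbb{R}^{M+s}$,
\[
(n\,b\T\mathbf\Sigma_nb)^{-1/2}\,b\T\mathbf B_{nI}(\hat\theta_I-\theta_I^*)\to N(0,1)\quad\text{in distribution.}
\]}

The exponents $1/2$ and $1/6$ have a common source. Up to logarithms, the quadratic approximation of $Q_n$ has error $O_p(p^{3/2}n^{-1/4})$. Theorems 1 and 2 use that this is $o_p(p)$, and Theorem 3 uses that it is $o_p(1)$.

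\section{Discussion}

We have reduced the oracle property of Het-QR to one error bound and three substitutions in inequality \eqref{key} of the Appendix. These substitutions replace the analysis on a sphere, the block decomposition of the loss, and the second expansion with completion of the square in \citet{He}.

The proof also supplies two steps that are incomplete in the original (we refer to the arXiv version). In their Lemma 1, a second moment bound at a fixed parameter value is turned into a bound for a supremum by Chebyshev's inequality alone. Our Lemma 1 bounds the supremum itself. In their proof of Theorem 2, the bound on the remainder does not shrink with $\|\theta_{II}\|$, so the final lower bound is negative for very small nonzero $\theta_{II}$. Lengthening the step in \eqref{long} removes this difficulty with no further probabilistic estimate.

Three small extensions can be read from the proof. First, the error bound does not involve the penalty. Hence $\lambda_n$ and the weights may depend on the data, as they do in practice, provided their rate conditions hold in probability. Second, the upper bound on $\lambda_nd_{nI}^{1/2}$ in Theorem 3 can be relaxed to $o\{(ns)^{-3/4}\}$. Third, (L1) can be replaced by its consequences (a) and (b) in the Appendix, which allow normal and $t$ errors. Like the original theorems, these results do not cover $p>n$ and do not say which local minimizer a given algorithm finds.

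\section*{Appendix}

\subsection*{Two consequences of the conditions}

Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. Condition (L1) is used only through the following facts.
\begin{itemize}
\item[(a)] Within a fixed distance of each quantile $U_i\T\theta_m^*$, the density $f(\cdot|Z_i)$ is bounded by $C_0$ and is $C_0$-Lipschitz.
\item[(b)] The true slopes satisfy $|\gamma^*_{mj}|\le C$.
\end{itemize}
For (a), the bound $f\le C_0$ keeps each quantile at distance at least $\min(\tau_1,1-\tau_M)/C_0$ from the ends of the support of $Y$. Fact (b) is used without comment by \citet{He}. To verify it, note that the support has length at most $1/c_0$. For any point $y_0$ in it, (L3) gives
$C_2\sum_{j\ge1}(\gamma_{mj}^*)^2\le n^{-1}\sum_i(U_i\T\theta_m^*-y_0)^2\le c_0^{-2}$.

\subsection*{Proof of the theorems}

Put $\varepsilon_{mi}=Y_i-U_i\T\theta_m^*$, $\psi_{mi}=\ind(\varepsilon_{mi}<0)-\tau_m$, $x_i=U_i/\sqrt n$ and $H=\mathbf B_n/n$. Let $a$ be the vector with blocks $\sum_i\psi_{mi}x_i$. By (L2), $\|x_i\|^2\le Cp/n$. Each block of $a$ is a sum of independent centered vectors, so $E\|a\|^2\le Cp$ and $\|a\|=O_p(\sqrt p)$. Define
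\[
F(u)=Q_n(\theta^*+u/\sqrt n)-Q_n(\theta^*),\qquad \Pi(u)=P_n(\theta^*+u/\sqrt n).
\]
Then $F$ is convex, and $\hat u=\sqrt n(\hat\theta-\theta^*)$ minimizes $F+\Pi$ over $\|u\|\le r$, where $r=\sqrt p\log n$. The approximation error is
\[
\Delta=\sup_{\|u\|\le r}\bigl|F(u)-a\T u-\tfrac12u\T Hu\bigr|.
\]
We bound it with the following form of the contraction inequality.

\medskip
{\sc Lemma 1.} {\it Let $(g_i,w_i)$, $i=1,\ldots,n$, be independent pairs, where $w_i\in[0,1]$ and $g_i$ is a random $w_i$-Lipschitz function on $[-h,h]$ with $g_i(0)=0$. For fixed vectors $x_i$ with $r\|x_i\|\le h$, put $G_i(u)=g_i(x_i\T u)$. Then
\[
E\sup_{\|u\|\le r}\Bigl|\sum_i\{G_i(u)-EG_i(u)\}\Bigr|\le4r\Bigl(\sum_i\|x_i\|^2Ew_i^2\Bigr)^{1/2}.
\]}

{\sc Proof of Lemma 1.}\quad
All suprema are over the ball. Take independent copies $G_i'$ and independent uniform signs $\sigma_i$. By Jensen's inequality and the symmetry of $G_i-G_i'$, for either choice of sign,
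\[
E\sup\Bigl\{\pm\sum_i(G_i-EG_i)\Bigr\}\le E\sup\sum_i\sigma_i(G_i-G_i')\le2E\sup\sum_i\sigma_iG_i.
\]
Both suprema on the left are nonnegative, as $u=0$ shows. So the expectation in the lemma is at most $4E\sup\sum_i\sigma_iG_i$. For any bounded function $\Phi$,
\begin{align*}
\sup(\Phi+G_i)+\sup(\Phi-G_i)
&\le\sup_{u,v}\{\Phi(u)+\Phi(v)+w_i|x_i\T(u-v)|\}\\
&=\sup_u\{\Phi(u)+w_ix_i\T u\}+\sup_v\{\Phi(v)-w_ix_i\T v\},
\end{align*}
where the equality holds because $u$ and $v$ may be interchanged. Condition on everything but $\sigma_i$, and let $\Phi$ be the sum of the other terms. The display shows that replacing $G_i(u)$ by $w_ix_i\T u$ cannot decrease the expected supremum. After $n$ such replacements,
\[
E\sup\sum_i\sigma_iG_i\le rE\Bigl\|\sum_i\sigma_iw_ix_i\Bigr\|\le r\Bigl(\sum_i\|x_i\|^2Ew_i^2\Bigr)^{1/2},
\]
by the Cauchy--Schwarz inequality.\hfill$\Box$

\medskip
{\sc Lemma 2.} {\it Under (L1)--(L4), $\Delta=O_p\{p^{3/2}n^{-1/4}(\log n)^{5/2}\}$. In particular $\Delta=o_p(p)$, and $\Delta=o_p(1)$ if $\alpha_1<1/6$.}
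\medskip

{\sc Proof of Lemma 2.}\quad
Condition on covariates satisfying (L2) and (L3). Put $h=r\max_i\|x_i\|\le Cpn^{-1/2}\log n$, which tends to zero. Integrating the derivative of the check function gives Knight's identity
\[
F(u)-a\T u=\sum_{m,i}g_{mi}(x_i\T u_m),\qquad
g_{mi}(t)=\int_0^t\{\ind(\varepsilon_{mi}<y)-\ind(\varepsilon_{mi}<0)\}\,dy.
\]
For $|y|\le h$, the integrand is at most $w_{mi}=\ind(|\varepsilon_{mi}|\le h)$ in absolute value, so $g_{mi}$ is $w_{mi}$-Lipschitz on $[-h,h]$. By (a), $Ew_{mi}^2\le Ch$, and the mean of the integrand is within $Cy^2$ of $f_{mi}y$. Hence $|Eg_{mi}(t)-\frac12f_{mi}t^2|\le Cht^2$ for $|t|\le h$. By (L3), for $\|u\|\le r$,
\[
\Bigl|\sum_{m,i}Eg_{mi}(x_i\T u_m)-\tfrac12u\T Hu\Bigr|\le Ch\sum_{m,i}(x_i\T u_m)^2\le Chr^2.
\]
Applying Lemma 1 for each $m$ now gives $E\Delta\le Cr(ph)^{1/2}+Chr^2\le Cr^2h^{1/2}$. Markov's inequality completes the proof.\hfill$\Box$

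\medskip
We can now state the inequality behind all three theorems. Let $D(v)=F(\hat u+v)-F(\hat u)$. Whenever $\|\hat u+v\|\le r$, the minimality of $\hat u$ and the definition of $\Delta$ give
\begin{equation}\label{key}
\Pi(\hat u)-\Pi(\hat u+v)\ \le\ D(v)\ \le\ v\T(a+H\hat u)+\tfrac12v\T Hv+2\Delta.
\end{equation}
If $(\hat u+v)_{II}=0$, the step $v$ can enlarge only the slopes in $I$, each by at most $|v_{mj}|/\sqrt n$ in absolute value. In that case, subadditivity of the square root and H\"older's inequality give
\begin{equation}\label{pen}
\Pi(\hat u+v)-\Pi(\hat u)\le n\lambda_n\sum_{(m,j)\in I}\Bigl(\frac{\omega_{mj}|v_{mj}|}{\sqrt n}\Bigr)^{1/2}\le\kappa\|v\|^{1/2},
\end{equation}
where $\kappa=(ns)^{3/4}\lambda_nd_{nI}^{1/2}$.

\medskip
{\sc Proof of Theorem 1.}\quad
The hypothesis says that $\kappa=o(p^{3/4})$. Take $v=-\hat u$ in \eqref{key} and \eqref{pen}. By (L5),
\[
\tfrac12C_4\|\hat u\|^2\le\tfrac12\hat u\T H\hat u\le\|a\|\,\|\hat u\|+2\Delta+\kappa\|\hat u\|^{1/2}.
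\]
Either $\|\hat u\|\le\sqrt p$, or division by $\|\hat u\|$ gives
\[
\tfrac12C_4\|\hat u\|\le\|a\|+2\Delta p^{-1/2}+\kappa p^{-1/4}=O_p(\sqrt p).
\]
Thus $\|\hat u\|=O_p(\sqrt p)=o_p(r)$. With probability tending to one, $\hat u$ is interior to the ball, and then $\hat\theta$ is a local minimizer of $L_n$.\hfill$\Box$

\medskip
{\sc Proof of Theorem 2.}\quad
Let $\ell=\max(\|\hat u\|,\sqrt p)$. By Theorem 1, $\ell=O_p(\sqrt p)$, so we may work on the event $2\ell\le r$. Suppose that $t=|\hat u_{mj}|>0$ for some $(m,j)\in II$, and let $e$ be the signed coordinate vector for which $(\hat u+te)_{mj}=0$.

The step $te$ lowers the group sum $W=\sum_k\omega_{kj}|\hat\gamma_{kj}|$ by $\omega_{mj}t/\sqrt n$ and leaves the other groups unchanged. By (b) and $r/\sqrt n\to0$, $W$ is at most $C$ times the largest weight. Concavity of the square root therefore gives
\[
\Pi(\hat u)-\Pi(\hat u+te)\ge n\lambda_n\frac{\omega_{mj}t/\sqrt n}{2\sqrt W}\ge c\sqrt n\,\lambda_nd_{nII}\,t.
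\]
Now lengthen the step from $t$ to $\ell\ge t$. Use the left half of \eqref{key} at $te$, the convexity of $D$ with $D(0)=0$, and the right half of \eqref{key} at $\ell e$:
\begin{equation}\label{long}
c\sqrt n\,\lambda_nd_{nII}\le\frac{D(te)}{t}\le\frac{D(\ell e)}{\ell}\le\|a\|+\tfrac32C_5\ell+2\Delta p^{-1/2}.
\end{equation}
The two ends of \eqref{long} do not depend on $(m,j)$. The right end is $O_p(\sqrt p)$, whereas the left end divided by $\sqrt p$ tends to infinity. Hence $P(\hat u_{II}\ne0)\to0$.\hfill$\Box$

\medskip
{\sc Proof of Theorem 3.}\quad
Here $\Delta=o_p(1)$ and $\kappa=O\{(p^2s^3/n)^{1/4}\}\to0$. Theorems 1 and 2 apply, so we may work on the event where $\hat u_{II}=0$ and $\|\hat u\|+1\le r$. Extend $b$ by zeros on $II$. For $0<t\le1$, taking $v=\pm tb$ in \eqref{key} and \eqref{pen} gives
\[
|b\T(a+H\hat u)|\le\tfrac12C_5t+(2\Delta+\kappa)/t.
\]
Letting $n\to\infty$ and then $t\to0$ shows that the left side is $o_p(1)$. Since $\hat u_{II}=0$, this reads
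\[
n^{-1/2}b\T\mathbf B_{nI}(\hat\theta_I-\theta_I^*)=-n^{-1/2}\sum_{i=1}^n\zeta_i+o_p(1),\qquad
\zeta_i=\sum_{m=1}^M\psi_{mi}\,b_m\T U_{imI},
\]
where $b_m$ is the $m$th block of the original vector $b$.

For each $n$ the $\zeta_i$ are independent, identically distributed and centered. Since $E(\psi_{li}\psi_{mi}|Z_i)=\min(\tau_l,\tau_m)-\tau_l\tau_m$, their variance is $\nu^2=b\T\mathbf\Sigma_nb\ge C_6$. Lindeberg's theorem gives $\sum_i\zeta_i/(\nu\sqrt n)\to N(0,1)$ provided that $\nu^{-2}E\{\zeta_1^2\ind(|\zeta_1|>\eta\nu\sqrt n)\}\to0$ for every $\eta>0$. This expectation is eventually zero, because $|\zeta_1|\le C\sqrt p=o(\sqrt n)$ by (L2). Dividing the last display by $\nu$ proves the theorem.\hfill$\Box$

\end{document}
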